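# Localized Information Bottlenecks Are Adversarially Robust at Every Sentence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck (IB) regularizers are used to defend language models against word substitution, but it has been unclear whether minimizing them controls the error under attack. We prove that it does when the bottleneck is placed on tokens. The attacker may replace all words at once, each by any word whose distribution of contexts is $\delta$-close. For the localized objective of InfoBERT, with multiplier $\beta$, unrestricted stochastic token encoders and a loss in $[0,1]$, every local minimum satisfies
$$\text{adversarial risk}\le e^{\delta/\beta}\cdot\text{benign risk}.$$
This holds for every data distribution, decoder, vocabulary and sentence length. The encoders are trained without adversarial examples or a synonym list, and polynomial time suffices up to a small additive error. A second theorem treats deep contextual encoders under an exponentiated IB objective. It shows that a task solved accurately with $R$ nats of information can be solved robustly at radius $\Omega(1/R)$, whenever the depth or the number of synonyms per word is bounded. The order $1/R$ is optimal among all classifiers. A sentence-level bottleneck, in contrast, can fail at arbitrarily small radius.

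## 1 Introduction

The IB principle (Tishby et al., 1999) asks for a representation $T$ that predicts a label $Y$ while retaining little information about the input $X$. Alemi et al. (2017) reported that such compression improves adversarial robustness. InfoBERT (Wang et al., 2021a) applied the idea to language models. For computational reasons it replaced $I(X;T)$ by the localized penalty $\sum_i I(X_i;T_i)$, and it gained robustness even when trained on benign text alone. This is attractive because a defender rarely knows which substitutions an attacker will use.

The available theory does not establish this effect. Theorem 3.2 of Wang et al. (2021a) bounds $|I(Y;T)-I(Y;T')|$, where $T'$ encodes the attacked sentence. Its constants depend on the sentence length and on the smallest sentence probability. Moreover, this gap can be almost zero when every attacked sentence is misclassified (§4). The empirical case for sentence-level or image-level bottlenecks is also disputed: Korshunova et al. (2021) found that stronger attacks remove much of the robustness reported for IB image classifiers.

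We obtain a guarantee from the optimality conditions of the objective. At an optimum, two words are encoded differently only to the extent that their contexts differ and their code affects the loss. The squared effects of all $n$ codes add up to at most the benign risk. As a result, an attack on all $n$ positions obeys the same bound as an attack on one.

The paper makes three contributions. (*i*) We prove a length-free bound on the adversarial risk of every stationary point of the localized IB, and give a polynomial-time training algorithm. (*ii*) We prove a corresponding bound for networks whose tokens exchange messages over many layers. (*iii*) We show that the resulting radius has the optimal order, and that the guarantee fails without either stationarity or locality.

## 2 Related Work

**Information and Robustness.** Fischer (2020) and Zhang et al. (2022) give further empirical evidence for IB defenses. Pensia et al. (2020) penalize Fisher information, and Zhu et al. (2020) maximize worst-case mutual information, so both put perturbations into the objective. The closest guarantee for a pure dependence penalty is Theorem 2 of Wang et al. (2021b), on the HSIC bottleneck. It assumes Gaussian inputs, is first order in the radius, and carries a factor of the input dimension. We know of no earlier bound on the adversarial risk of IB solutions that is independent of dimension and holds for arbitrary data distributions.

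**Certified Defenses.** Bound propagation (Jia et al., 2019) and growth bounds (Bouri et al., 2026) rely on the architecture of the classifier. Smoothing over synonyms (Ye et al., 2020) treats the classifier as a black box but needs the synonym table. These methods certify individual sentences. Our bounds concern the expected worst-case loss.

**Related Techniques.** Comparing words through their contexts goes back to Harris (1954) and to distributional clustering (Pereira et al., 1993). The Gibbs form of optimal encoders and the associated iteration are classical (Blahut, 1972; Tishby et al., 1999); Estella Aguerri and Zaidi (2021) treat multiple encoders. The stability of a single Gibbs distribution underlies the exponential mechanism (McSherry and Talwar, 2007), which Mir (2012) connected to rate-distortion theory. Composing that bound over $n$ tokens gives only a radius of order $\beta/\sqrt n$.

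Our deep model is the blackboard model of communication, and we use its standard product structure (Bar-Yossef et al., 2004). Braverman et al. (2016) prove information lower bounds in this model for conditionally independent inputs. Our exponentiated objective resembles the Rényi variational bound (Li and Turner, 2016). Proposition 4.2 adapts the distribution of Tsipras et al. (2019).

## 3 Robustness of Localized Bottlenecks

We begin with the threat model. A sentence $X=(X_1,\dots,X_n)$ and a label $Y$ have an arbitrary joint distribution. All alphabets are finite and logarithms are natural. A *word at position $i$* is a value $a$ with $\Pr(X_i=a)>0$. The *context* of position $i$ is $C_i=(X_{-i},Y)$, and $P_{i,a}$ is its law given $X_i=a$.

**Definition 3.1** (Distributional Synonyms). A word $b$ is a *$\delta$-synonym* of $a$ at position $i$ if $\chi^2(P_{i,b}\,\|\,P_{i,a})\le\delta^2$. It is a *strong $\delta$-synonym* if $|P_{i,b}(c)-P_{i,a}(c)|\le\delta P_{i,a}(c)$ for all $c$.

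Strong $\delta$-synonyms are $\delta$-synonyms. The definition covers the $\epsilon$-bounded embedding attacks of Wang et al. (2021a) when the labeled data follow a softmax masked language model. Indeed, suppose that
$$\Pr(X_i=a\mid C_i=c)\propto\exp\big(\langle e_a,z_i(c)\rangle+\theta_{i,a}\big),\qquad \|z_i(c)\|_2\le H.$$
Then $P_{i,b}/P_{i,a}$ is proportional to $\exp\langle e_b-e_a,z_i\rangle$ and has mean one under $P_{i,a}$. Hence $\|e_a-e_b\|_2\le\epsilon$ makes $b$ a strong $(e^{2\epsilon H}-1)$-synonym of $a$.

An encoder maps a sentence $x$ to a random representation $T\sim Q_x$. The decoder is absorbed into a loss $\ell(t,y)$. Define
$$\mathrm{Risk}=\mathbb E\,\ell(T,Y),\qquad \mathrm{Adv}_\delta=\mathbb E_{X,Y}\max_{x'}\ \mathbb E_{T\sim Q_{x'}}\ell(T,Y),$$
where each $x'_i$ ranges over the $\delta$-synonyms of $X_i$. The attacker knows the model, the sentence and the label, but not the encoder's noise. The substituted words may be arbitrarily rare, and $x'$ may have probability zero. For classification error, predicting the decoder's most likely output removes the noise and at most doubles $\mathrm{Adv}_\delta$.

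### 3.1 Token-wise Encoders

A token-wise encoder draws $T_i\sim q_i(\cdot\mid x_i)$ independently from a code alphabet $\mathcal T$. Let $\ell:\mathcal T^n\times\mathcal Y\to[0,1]$ be arbitrary, and let $\beta>0$. The localized IB objective is
$$\mathcal L_\beta(q)=\mathrm{Risk}(q)+\beta\sum_{i=1}^n I(X_i;T_i).\tag{1}$$
With cross-entropy loss, this is the variational form of Eq. (6) of Wang et al. (2021a), whose multiplier $n\beta$ is our $\beta$.

**Theorem 3.1** (Length-Free Robustness). *Every local minimizer $q$ of (1) satisfies, for all $\delta\ge0$,*
$$\mathrm{Adv}_\delta(q)\le e^{\delta/\beta}\,\mathrm{Risk}(q).$$

The decoder may be any network, frozen or trained jointly with $q$. For a loss bounded by $\ell_{\max}$, such as clipped cross-entropy, rescaling gives the factor $e^{\ell_{\max}\delta/\beta}$. Appendix A.1 also treats an encoder shared by all positions.

To outline the proof, put
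$$g_i(t,c)=\mathbb E[\ell((t,T_{-i}),Y)\mid C_i=c],\qquad \psi_i(t,a)=\mathbb E_{c\sim P_{i,a}}\,g_i(t,c).$$
A local minimizer is *stationary*, meaning that for some distributions $r_i$,
$$q_i(t\mid a)\propto r_i(t)\,e^{-\psi_i(t,a)/\beta}.\tag{2}$$
The function $g_i$ does not depend on the word at position $i$. A substitution therefore tilts $q_i$ by a score whose variance is at most $(\delta/\beta)^2$ times the average variance of $g_i$ in $t$. These variances sum to at most the risk. Turning on all the tilts gradually gives a differential inequality that integrates to the theorem.

The proof compares $P_{i,a}$ and $P_{i,b}$ only on the span of the functions $g_i(t,\cdot)$. Two words thus need only have contexts that look alike to the trained network.

**Corollary 3.2** (Compression Implies Robustness). *Let $\delta,R>0$. Suppose some token-wise encoder has risk at most $\alpha$ and $\sum_iI(X_i;T_i)\le R$. For $\beta=\delta+\sqrt{\alpha\delta/R}$, every global minimizer of (1) satisfies*
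$$\mathrm{Adv}_\delta\le\big(\sqrt\alpha+2\sqrt{\delta R}\big)^2.$$

The encoder in the hypothesis need not be robust itself. Its existence is enough for benign training to produce a robust one.

### 3.2 Training on Benign Samples

Objective (1) is not convex, but approximate stationarity is easy to reach. Fix priors $r_i$ and let
$$J(q)=\mathrm{Risk}(q)+\beta\sum_i\mathbb E\,\mathrm{KL}\big(q_i(\cdot\mid X_i)\,\|\,r_i\big).$$
Then $J(q)\ge\mathcal L_\beta(q)$, with equality when each $r_i$ is the law of $T_i$. Let $\pi>0$ be a lower bound on the positive *word* probabilities $\Pr(X_i=a)$.

> **Algorithm 1: Cyclic Gibbs Updates.**
> 1. **Input:** initial encoder $q^0$, priors $r_i$, and $\beta,\gamma\in(0,1]$.
> 2. Set $q=q^0$, $\xi=\beta\gamma/(11\sqrt n)$ and $\zeta=\beta\pi\xi^2/(8n^2)$.
> 3. For $i=1,\dots,n$, use fresh benign samples to compute $\hat\psi_i$ within $\zeta$ of the current $\psi_i$. Set $q_i(t\mid a)\propto r_i(t)e^{-\hat\psi_i(t,a)/\beta}$. Let $d_i$ be the largest change in total variation of any $q_i(\cdot\mid a)$.
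> 4. If $\sum_id_i\le\xi/2$, **return** $q$. Otherwise repeat step 3.

**Theorem 3.3** (Efficient Training). *Assume $J(q^0)\le1$. With probability at least $1-\gamma$, Algorithm 1 uses $\mathrm{poly}(n,|\mathcal T|,1/\beta,1/\gamma,1/\pi)$ samples, evaluations of $\ell$ and arithmetic operations, and its output satisfies*
$$\mathrm{Adv}_\delta(q)\le e^{\delta/\beta}\big(J(q^0)+\gamma\big)\qquad\text{for all }\delta\ge0.$$

The algorithm treats the decoder as a black box and never searches for an attack.

### 3.3 Deep Contextual Encoders

We now allow each code to depend on the codes produced before it.

**Definition 3.2** (Token-Local Network). A token-local network is a finite rooted tree in which each internal node $h$ has an owner $o(h)\in\{1,\dots,n\}$. Its children $hm$ are indexed by messages $m$. An encoder consists of *rules* $q(m\mid h,a)$, one distribution for each node and each word at its owner's position. On input $x$, the network walks down from the root using $q(\cdot\mid h,x_{o(h)})$. The representation $T\sim Q_x$ is the leaf reached. The *depth* $L$ is the largest number of nodes with the same owner on one path.

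A finite-precision transformer with $L$ layers fits this model. Its messages are the keys and values, and the hidden state of a token is determined by its own word and earlier messages.

Let $\ell\ge0$ be any finite loss, and let $r$ be a positive distribution on the leaves. We maximize the exponentiated IB objective
$$\Phi(q)=\mathbb E\exp\Big(-\ell(T,Y)-\beta\log\frac{Q_X(T)}{r(T)}\Big).$$
If $r$ is the law of $T$, then $1-e^{-z}\le z$ gives
$$1-\Phi(q)\le\mathbb E\,\ell(T,Y)+\beta I(X;T).\tag{3}$$
Call $q$ *stationary* if changing a single rule cannot increase $\Phi$. This includes all local maximizers, since for $\beta<1$ the function $\Phi$ is concave in each rule.

The attacker now has a list of at most $B\ge1$ strong $\delta$-synonyms for each word at each position, and may also leave a word unchanged. The learner does not know these lists. Put $D=\min(L,B)$.

**Theorem 3.4** (Robustness of Deep Networks). *Let $0<\beta\le1/2$ and $0<\delta\le\beta/10$. Every stationary encoder satisfies*
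$$\mathbb E_{X,Y}\max_{x'}\ \mathbb E_{T\sim Q_{x'}}\big[1-e^{-\ell(T,Y)}\big]\le\Big(1+\frac{9\sqrt D\,\delta}{\beta}\Big)^2\ \frac{1-\Phi(q)}{1-\beta}.$$

For cross-entropy, with no clipping, the left side is the adversarial error of a label sampled from the decoder. The benign training objective therefore bounds that error.

The new difficulty is that a token's messages affect both the later messages of other tokens and its own later decisions. We work with the measure that weights each leaf by its contribution to $\Phi$. Stationarity implies that, under this measure and given only its own word, each token still follows its own rules. Comparing this property for two synonyms bounds the divergence between their rules by the weighted mean of a martingale. One exponential inequality then controls these martingales for all tokens together.

**Corollary 3.5** (Information Cost Bounds Vulnerability). *Suppose a token-local network classifies with error at most $\alpha$ and $I(X;T)\le R$. If $0<\delta\sqrt D\le1/20$, then some encoder on the same tree, with the same decoder, has adversarial error at most*
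$$12\alpha+120\,\delta\sqrt D\,R.$$

This is also a lower bound on information complexity. If some synonym lists force adversarial error $1/2$ on every classifier, then every blackboard protocol with error at most $1/48$ reveals at least $1/(480\,\delta\sqrt B)$ nats. The number of rounds and the dependence among the inputs are both arbitrary.

## 4 Analysis of the Bounds

This section examines the hypotheses and the rates. The propositions are proved in Appendix A.4.

**Stationarity Is Needed.** Let $Y$ be a uniform sign. Let the sentence be the single word $(Y,S)$, where $S$ is an independent sign equal to $-1$ with small probability $\gamma>0$. The encoder $T=YS$ uses one bit and has error $\gamma$. The words $(y,1)$ and $(y,-1)$ are $0$-synonyms, and setting $S=-1$ makes the error $1$. Yet the gap $|I(Y;T)-I(Y;T')|$ is the binary entropy of $\gamma$. Small information and a small information gap thus do not make a given encoder robust.

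**The Radius Is Optimal.** Corollaries 3.2 and 3.5 give robustness at a radius of order $1/R$. In general, no method does better.

**Proposition 4.1.** *For $\delta\in(0,1]$ and $\alpha\in(0,1/2]$, there is a binary task that a token-wise encoder solves with error at most $\alpha$ and $\sum_iI(X_i;T_i)=O(\delta^{-1}\log(1/\alpha))$, while every classifier has adversarial error at least $1/2$. The attack uses at most two strong $\delta$-synonyms per word.*

**Locality Is Needed.** An encoder that reads the whole sentence can combine many weak features into one bit and pay for only that bit. Token-wise encoders pay for each feature they use.

**Proposition 4.2.** *For $0<\delta\le\beta<1/4$, there is a binary task with 0–1 loss on which the following hold, with decoders optimized in both cases.*

- *Every global minimizer of $\mathrm{Risk}+\beta I(X;T)$ over sentence-level encoders has $\mathrm{Adv}_\delta\ge1-\sqrt\beta$.*
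- *Every global minimizer of (1) has $\mathrm{Adv}_\delta\le6\sqrt\beta$.*

**The Exponential Factor Is Needed.** The exponent in Theorem 3.1 is correct within a factor of two.

**Proposition 4.3.** *Fix $\kappa>0$ and let $\beta\to0$. There are one-word tasks whose global minimizers of (1) satisfy $\mathrm{Adv}_{\kappa\beta}\ge(e^{\kappa/2}-o(1))\,\mathrm{Risk}>0$.*

## 5 Conclusion

Minimizing a localized bottleneck on benign data gives robustness to all distributional synonyms at once, at a radius independent of sentence length. Localization, introduced in InfoBERT to simplify computation, is essential to this guarantee.

The theorems require unrestricted stochastic encoders, so they do not cover InfoBERT's fixed-variance Gaussian implementation. They also say nothing about words that agree in meaning but occur in very different contexts. We do not know whether the factor $\sqrt D$ can be removed from Theorem 3.4, or whether that theorem holds for the additive objective.

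## A Appendix: Proofs

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Call $q$ *$\xi$-stationary* if (2) holds with $\psi_i$ replaced by some $\hat\psi_i$ satisfying $|\hat\psi_i-\psi_i|\le\xi$ everywhere. The proof has three lemmas.

**Lemma A.1.** *Every local minimizer of (1) is $0$-stationary.*

*Proof.* Let $r_i$ be the law of $T_i$ under the minimizer $q$. Since $J\ge\mathcal L_\beta$ with equality at $q$, the encoder $q$ is a local minimizer of $J$. As a function of $q_i$, and up to an additive constant,
$$J=\sum_a\Pr(X_i=a)\Big[\sum_tq_i(t\mid a)\psi_i(t,a)+\beta\,\mathrm{KL}\big(q_i(\cdot\mid a)\,\|\,r_i\big)\Big].\tag{4}$$
Each bracket is a constant plus $\beta$ times the divergence from $q_i(\cdot\mid a)$ to the distribution in (2). That distribution is its only local minimizer. ∎

**Lemma A.2.** *Let $v_i(a)=\mathbb E_{c\sim P_{i,a}}\mathrm{Var}_{t\sim q_i(\cdot\mid a)}\,g_i(t,c)$. Every token-wise encoder satisfies $\sum_i\mathbb E\,v_i(X_i)\le\mathrm{Risk}$.*

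*Proof.* Condition on $(X,Y)$. The codes are then independent, and $g_i(T_i,C_i)$ is the conditional expectation of $\ell$ given $T_i$. After centering, these are the projections of $\ell$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_i\mathrm{Var}\big(g_i(T_i,C_i)\mid X,Y\big)\le\mathrm{Var}(\ell\mid X,Y)\le\mathbb E[\ell\mid X,Y],$$
where the last step uses $\ell^2\le\ell$. Take expectations. ∎

**Lemma A.3.** *If $q$ is $\xi$-stationary and $\omega=(\delta+4\xi)/\beta$, then*
$$\sqrt{\mathrm{Adv}_\delta}\le e^{\omega/2}\Big(\sqrt{\mathrm{Risk}}+\xi\sqrt n/\beta\Big).$$

*Proof.* Let $b$ be a $\delta$-synonym of $a$ at position $i$. By Cauchy–Schwarz, every function $f$ of the context satisfies
$$|\mathbb E_{P_{i,b}}f-\mathbb E_{P_{i,a}}f|\le\delta\sqrt{\mathrm{Var}_{P_{i,a}}f}.\tag{5}$$
We have $q_i(t\mid b)\propto q_i(t\mid a)e^{u(t)}$, where $u(t)=(\hat\psi_i(t,a)-\hat\psi_i(t,b))/\beta$. Applying (5) to $g_i(t,\cdot)\in[0,1]$ shows that $|u|\le\omega/2$.

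Next apply (5) to $g_i(t,\cdot)-\sum_{t'}q_i(t'\mid a)g_i(t',\cdot)$. Square, bound the variance by the second moment, and average over $t\sim q_i(\cdot\mid a)$. This gives
$$\mathrm{Var}_{t\sim q_i(\cdot\mid a)}\big(\psi_i(t,a)-\psi_i(t,b)\big)\le\delta^2v_i(a).$$
Consequently
$$\sqrt{\mathrm{Var}_{q_i(\cdot\mid a)}u}\le\big(\delta\sqrt{v_i(a)}+2\xi\big)/\beta.\tag{6}$$

Fix an optimal attack $x'(x,y)$, and let $u_i$ be the function above for the pair $(x_i,x'_i)$. By (6), Minkowski's inequality and Lemma A.2,
$$\sigma:=\Big(\mathbb E\sum_i\mathrm{Var}_{q_i(\cdot\mid X_i)}u_i\Big)^{1/2}\le\frac{\delta\sqrt{\mathrm{Risk}}+2\xi\sqrt n}{\beta}\le\omega\sqrt{\mathrm{Risk}}+\frac{2\xi\sqrt n}{\beta}.$$

For $s\in[0,1]$ and given $(x,y)$, draw the codes independently from $q_i^s\propto q_i(\cdot\mid x_i)e^{su_i}$. Let $\mathcal R(s)$ be the expected loss, so that $\mathcal R(0)=\mathrm{Risk}$ and $\mathcal R(1)=\mathrm{Adv}_\delta$. Since $q_i^s\le e^{s\omega}q_i^0$ pointwise, we have $\mathrm{Var}_{q_i^s}u_i\le e^{s\omega}\mathrm{Var}_{q_i^0}u_i$. Independence, Cauchy–Schwarz and $\ell^2\le\ell$ now give
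$$\mathcal R'(s)=\mathbb E\,\mathrm{Cov}_s\Big(\ell,\sum_iu_i(T_i)\,\Big|\,X,Y\Big)\le\sqrt{\mathcal R(s)}\;e^{s\omega/2}\sigma.$$
The supports do not depend on $s$, so $\mathcal R$ is either identically zero or everywhere positive. The first case is trivial. In the second,
$$\sqrt{\mathcal R(1)}-\sqrt{\mathcal R(0)}\le\frac\sigma2\int_0^1e^{s\omega/2}\,ds\le(e^{\omega/2}-1)\sqrt{\mathrm{Risk}}+e^{\omega/2}\,\frac{\xi\sqrt n}{\beta}.\qquad∎$$

Theorem 3.1 follows from Lemmas A.1 and A.3 with $\xi=0$.

*Proof of Corollary 3.2.* A global minimizer has risk at most $\alpha+\beta R$. If $\alpha=0$, Theorem 3.1 gives $\mathrm{Adv}_\delta\le e\,\delta R\le4\delta R$. Otherwise put $s=\sqrt{\delta R/\alpha}$, so that $\delta/\beta=s/(1+s)$. Since $e^{s/(1+s)}\le\min(1+s,3)$,
$$\mathrm{Adv}_\delta\le\alpha\,e^{s/(1+s)}(1+s+s^2)\le\alpha(1+4s+3s^2)\le\alpha(1+2s)^2.\qquad∎$$

**Shared encoders.** Suppose all positions use one table $q(t\mid a)$ and one prior $r$ in $J$. Put $N(a)=\sum_i\Pr(X_i=a)$, and define synonyms through the pooled laws
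$$P_a(i,c)=\Pr(X_i=a,C_i=c)/N(a).$$
The derivative of the risk with respect to $q(t\mid a)$ is $N(a)\psi(t,a)$, where $\psi(t,a)=\mathbb E_{P_a}g_i(t,c)$. A local minimizer of $J$ is positive on the support of $r$, because $z\log z$ has slope $-\infty$ at zero. The Lagrange conditions then give (2) with this $\psi$.

The pooled quantity $v(a)=\mathbb E_{P_a}\mathrm{Var}_{q(\cdot\mid a)}g_i(t,c)$ satisfies $\sum_i\mathbb E\,v(X_i)=\sum_i\mathbb E\,v_i(X_i)$. The proof of Lemma A.3 therefore applies with $v$ in place of $v_i$ and gives the same bound.

### A.2 Proof of Theorem 3.3

Suppose all estimates have error at most $\zeta$. Replacing $\psi_i$ by $\hat\psi_i$ changes (4) by at most $\zeta$. The update lowers the modified expression by exactly $\beta\,\mathbb E\,\mathrm{KL}(q_i^{\rm old}\|q_i^{\rm new})$. By Pinsker's inequality, it lowers $J$ by at least $2\beta\pi d_i^2-2\zeta$.

A sweep that does not terminate has $\sum_id_i^2\ge\xi^2/(4n)$, and so lowers $J$ by at least $\beta\pi\xi^2/(4n)$. Since $J\ge0$ and $J(q^0)\le1$, there are at most $1+4n/(\beta\pi\xi^2)$ sweeps. The last sweep raises $J$ by at most $2n\zeta\le\xi$. The output thus has risk at most $J(q^0)+\xi$.

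After the last update of $q_i$, the remaining updates change $\psi_i$ by at most $\sum_{j>i}d_j\le\xi/2$. As $\zeta\le\xi/2$, the output is $\xi$-stationary. Put $\tau=\xi\sqrt n/\beta=\gamma/11$. Lemma A.3 and $\mathrm{Risk}\le1$ give
$$e^{-\delta/\beta}\mathrm{Adv}_\delta\le e^{4\tau}\big(\sqrt{\mathrm{Risk}}+\tau\big)^2\le(1+5\tau)\big(J(q^0)+4\tau\big)\le J(q^0)+\gamma.$$

Each $\psi_i(t,a)$ is the mean of a $[0,1]$ variable conditioned on an event of probability at least $\pi$. Each position has at most $1/\pi$ words. Hoeffding's inequality and a union bound over the sweeps above show that polynomially many samples make all estimates accurate with probability at least $1-\gamma$. ∎

### A.3 Proof of Theorem 3.4 and Corollary 3.5

Write $p=1-\beta$ and $\kappa=\delta/\beta\le1/10$, and note that $\delta\le1/20$. For a leaf $t$ and a function $Z$ on the leaves, define
$$\nu_{x,y}(t)=e^{-\ell(t,y)}r(t)^\beta Q_x(t)^p,\qquad\langle Z\rangle_{x,y}=\sum_t\nu_{x,y}(t)Z(t).$$
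Then $\Phi=\mathbb E\langle1\rangle_{X,Y}$. Put
$$f(x,y)=\frac{1-\langle1\rangle_{x,y}}p,\qquad F=\mathbb Ef(X,Y)=\frac{1-\Phi}p.$$

When a position $i$ is fixed, we write $(x,y)$ as $(a,c)$ and set $\nu^{i,a}=\mathbb E_{c\sim P_{i,a}}\nu_{a,c}$. The mass of a node is the mass of the leaves below it. The notation $h\succeq h_0$ means that $h$ lies in the subtree rooted at $h_0$.

Let $\Lambda_a(h)$ be the product of the transition probabilities used by position $i$, holding word $a$, on the path to $h$. Separating these factors from the rest gives
$$\nu_{a,c}(t)=w_c(t)\,\Lambda_a(t)^p,\tag{7}$$
where $w_c$ does not depend on $a$.

**Lemma A.4.** *A stationary encoder has strictly positive rules. At every node $h$ owned by $i$,*
$$\nu^{i,a}(hm)=q(m\mid h,a)\,\nu^{i,a}(h).\tag{8}$$

*Proof.* We argue by induction down the tree. Suppose all rules strictly above $h$ are positive. As a function of the rule $q(\cdot\mid h,a)$, the objective is a constant plus $\sum_mU_mq(m\mid h,a)^p$, with all $U_m>0$. The unique maximizer is proportional to $U_m^{1/\beta}$ and is positive. At this maximizer, the $m$-th summand is proportional to $q(m\mid h,a)$. That summand equals $\Pr(X_i=a)\nu^{i,a}(hm)$, which proves (8). ∎

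For a node $h$ and a strong $\delta$-synonym $b$ of $a$ at position $o(h)$, let
$$k(h,a,b)=\mathrm{KL}\big(q(\cdot\mid h,a)\,\|\,q(\cdot\mid h,b)\big),\qquad\Delta_{h,a,b}(m)=\log\frac{q(m\mid h,b)}{q(m\mid h,a)}+k(h,a,b).$$

**Lemma A.5.** *Under $q(\cdot\mid h,a)$, the variable $\Delta_{h,a,b}$ has mean zero, absolute value at most $3\kappa$, and variance at most $3k(h,a,b)$.*

*Proof.* Fix the position $i=o(h)$. For every node $u$, put $W_a(u)=\nu^{i,a}(u)/\Lambda_a(u)^p$. At a leaf, $W_a=\mathbb E_{P_{i,a}}w_c$, so $W_b/W_a\in[1-\delta,1+\delta]$. At a node owned by another position, $W_a(u)=\sum_mW_a(um)$. At a node owned by $i$, Eq. (8) gives
$$q(m\mid u,a)=\Big(\frac{W_a(um)}{W_a(u)}\Big)^{1/\beta},\qquad W_a(u)=\Big(\sum_mW_a(um)^{1/\beta}\Big)^\beta.$$
Both recursions are monotone and homogeneous of degree one. Hence $W_b/W_a\in[1-\delta,1+\delta]$ at every node.

It follows that $s(m)=\log\big(q(m\mid h,b)/q(m\mid h,a)\big)$ ranges over an interval of length at most $\beta^{-1}\log\frac{1+\delta}{1-\delta}\le3\kappa$. Since $\mathbb Ee^s=1$, we also have $|s|\le3\kappa\le0.3$. The claims follow from $\Delta=s-\mathbb Es$ and
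$$k=\mathbb E(e^s-1-s)\ge\tfrac12e^{-0.3}\,\mathbb Es^2\ge\tfrac13\,\mathbb Es^2.\qquad∎$$

**Lemma A.6.** *Fix $(x,y)$ and mark any set of internal nodes. Give each marked node $h$ a sign $\sigma_h$ and a strong $\delta$-synonym $b_h$ of $x_{o(h)}$. Summing over the marked nodes on the path to $t$, with $m$ the message taken at $h$, let*
$$M(t)=\sum_h\sigma_h\Delta_{h,x_{o(h)},b_h}(m),\qquad A(t)=\sum_hk(h,x_{o(h)},b_h).$$
*Then for $0<\lambda\le1/(3\kappa)$,*
$$\langle M\rangle_{x,y}\le f(x,y)/\lambda+3\lambda\langle A\rangle_{x,y}.$$

*Proof.* Put $Z=\exp(\lambda M-3\lambda^2A)$. Apply Lemma A.5 and $e^z\le1+z+z^2$ for $|z|\le1$ at each step of the walk. This gives $\mathbb E_{Q_x}Z\le1$. By Hölder's inequality,
$$\langle Z^p\rangle_{x,y}\le\sum_tr(t)^\beta\big(Q_x(t)Z(t)\big)^p\le1.$$
Now use $Z^p\ge1+p(\lambda M-3\lambda^2A)$ and rearrange. ∎

Fix a position $i$, a word $a$, a strong $\delta$-synonym $b$ and a node $h_0$. For leaves $t\succeq h_0$, let $M_{h_0,b}(t)$ and $A_{h_0,b}(t)$ be the sums of $\Delta_{h,a,b}$ and $k(h,a,b)$ over the nodes $h\succeq h_0$ owned by $i$ on the path to $t$. Both are zero on other leaves. Define
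$$K_{i,a}(h_0,b)=\sum_t\nu^{i,a}(t)A_{h_0,b}(t)=\sum_{h\succeq h_0,\ o(h)=i}\nu^{i,a}(h)\,k(h,a,b).$$

**Lemma A.7.** $K_{i,a}(h_0,b)\le\frac32\kappa\ \mathbb E_{c\sim P_{i,a}}\big|\langle M_{h_0,b}\rangle_{a,c}\big|$.

*Proof.* Abbreviate the three quantities as $K,M,A$. All sums below run over leaves $t\succeq h_0$. Put $\rho=e^{M-A}$. This is the product of the ratios $q(m\mid h,b)/q(m\mid h,a)$ at the nodes of position $i$ from $h_0$ onward.

By (8), multiplying $\nu^{i,a}$ by $\rho$ replaces its transition probabilities at these nodes by those of $b$, and so preserves its mass. The same holds with $a$ and $b$ exchanged. Thus
$$\sum\nu^{i,a}(\rho-1)=0,\qquad\sum\nu^{i,b}(\rho^{-1}-1)=0.\tag{9}$$
Eq. (8) also gives $\sum\nu^{i,a}M=0$. With $\varphi(\rho)=\rho-1-\log\rho\ge0$, we obtain
$$K=\sum\nu^{i,a}A=\sum\nu^{i,a}\varphi(\rho).\tag{10}$$

Let $\tilde\nu=\mathbb E_{c\sim P_{i,b}}\nu_{a,c}$, so that $\tilde\nu\ge(1-\delta)\nu^{i,a}$. By (7), $\nu^{i,b}$ is a constant multiple of $\tilde\nu\rho^p$ on the subtree. The second identity in (9) becomes $\sum\tilde\nu\rho^{-\beta}(\rho-1)=0$.

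Put $G(c)=\sum\nu_{a,c}(\rho-1)$. The first identity in (9) says that $\mathbb E_{P_{i,a}}G=0$. Therefore
$$\sum\tilde\nu\,(\rho-1)(1-\rho^{-\beta})=\mathbb E_{P_{i,b}}G\le\delta\,\mathbb E_{P_{i,a}}|G|.\tag{11}$$

For every $\rho>0$ we have $(\rho-1)(1-\rho^{-\beta})\ge\beta\varphi(\rho)$:

- For $\rho\ge1$, use $1-\rho^{-\beta}\ge\beta(1-1/\rho)$ and $1-1/\rho\le\log\rho$.
- For $\rho<1$, use $\rho^{-\beta}-1\ge-\beta\log\rho$ and $\rho\log\rho\ge\rho-1$.

The left side of (11) is thus at least $(1-\delta)\beta K$. For the right side, $\rho-1=\varphi(\rho)-A+M$ and (10) give
$$\mathbb E_{P_{i,a}}|G|\le2K+\mathbb E_{P_{i,a}}|\langle M\rangle_{a,c}|.$$
Hence $(1-\delta-2\kappa)K\le\kappa\,\mathbb E_{P_{i,a}}|\langle M\rangle_{a,c}|$. Finally, $1-\delta-2\kappa\ge3/4$. ∎

**Lemma A.8.** *For each pair $(i,a)$, choose a set $\mathcal H_{i,a}$ of nodes with disjoint subtrees, and a strong $\delta$-synonym $b(i,a,h_0)$ of $a$ for each $h_0\in\mathcal H_{i,a}$. Then*
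$$\mathcal K:=\sum_{i,a}\Pr(X_i=a)\sum_{h_0\in\mathcal H_{i,a}}K_{i,a}\big(h_0,b(i,a,h_0)\big)\le27\kappa^2F.$$

*Proof.* Fix $(x,y)$. For each $i$ and each $h_0\in\mathcal H_{i,x_i}$, mark the nodes $h\succeq h_0$ owned by $i$. Assign them the word $b=b(i,x_i,h_0)$ and the sign of $\langle M_{h_0,b}\rangle_{x,y}$. No node is marked twice.

In Lemma A.6, $\langle M\rangle_{x,y}$ is then the sum of all the terms $|\langle M_{h_0,b}\rangle_{x,y}|$, and $\mathbb E\langle A\rangle_{X,Y}=\mathcal K$. Summing Lemma A.7 and applying Lemma A.6 with $\lambda=1/(9\kappa)$ gives
$$\mathcal K\le\tfrac32\kappa\Big(9\kappa F+\frac{\mathcal K}{3\kappa}\Big)=\tfrac{27}2\kappa^2F+\tfrac12\mathcal K.\qquad∎$$

*Proof of Theorem 3.4.* Fix an optimal attack $x'(x,y)$. In Lemma A.6, mark every node, with sign $+1$ and word $x'_{o(h)}$. Then $Q_{x'}/Q_x=e^{M-A}$. We claim that
$$\mathbb E\langle A\rangle_{X,Y}\le\sum_{i,a}\Pr(X_i=a)\sum_{o(h)=i}\nu^{i,a}(h)\max_bk(h,a,b)\le27D\kappa^2F,\tag{12}$$
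where $b$ ranges over $a$ and its list. The first inequality is immediate. For the second, we apply Lemma A.8 in two ways.

- For each $j\le B$, take $\mathcal H_{i,a}$ to be the root and $b$ the $j$-th word on the list, padded with $a$ if necessary. Bounding the maximum by the sum over $j$ gives $27B\kappa^2F$.
- For each $j\le L$, take $\mathcal H_{i,a}$ to be the nodes at which position $i$ acts for the $j$-th time. Their subtrees are disjoint. At each such node $h$, choose $b$ to maximize $k(h,a,b)$. Since $K_{i,a}(h,b)\ge\nu^{i,a}(h)k(h,a,b)$, summing over $j$ gives $27L\kappa^2F$.

This proves (12).

Let $\mathrm{err}(x,y)=\mathbb E_{Q_{x'}}[1-e^{-\ell(T,y)}]$. Using $e^z\ge1+z$ and $r^\beta Q^p\le\beta r+pQ$, and dropping the subscript $(x,y)$,
$$1-pf+p\langle M-A\rangle\le\big\langle e^{p(M-A)}\big\rangle=\sum_te^{-\ell}r^\beta Q_{x'}^p\le1-p\,\mathrm{err}.$$
Thus $\mathrm{err}\le f+\langle A\rangle+\langle-M\rangle$. Apply Lemma A.6 with all signs reversed and $\lambda=1/(9\kappa\sqrt D)$. Together with (12), this yields
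$$\mathbb E\,\mathrm{err}\le\big(1+18\kappa\sqrt D+27\kappa^2D\big)F\le\big(1+9\kappa\sqrt D\big)^2F.\qquad∎$$

*Proof of Corollary 3.5.* Prune the branches that are never taken on benign data, and redefine arbitrarily the rules that are never used. Let $r$ be the law of $T$, let $\ell$ be the decoder's error probability, and set $\beta=10\delta\sqrt D\le1/2$.

A global maximizer of $\Phi$ exists by compactness, and by (3) it has $1-\Phi\le\alpha+\beta R$. Since $1-e^{-\ell}\ge(1-e^{-1})\ell$ on $[0,1]$, Theorem 3.4 bounds its adversarial error by
$$\frac{2\cdot1.9^2}{1-e^{-1}}(\alpha+\beta R)\le12(\alpha+\beta R).\qquad∎$$

### A.4 Proofs of Propositions 4.1–4.3

*Proof of Proposition 4.1.* Put $\lambda=\sqrt{1+\delta}$, $\theta=(\lambda-1)/(\lambda+1)$ and $k=\lfloor1/(\lambda-1)\rfloor$. Both $\theta$ and $1/k$ are $\Theta(\delta)$. Let $Y$ be a uniform sign. Given $Y$, draw $n=\lceil2\theta^{-2}\log(1/\alpha)\rceil$ independent words from $\mathrm{Bin}(k,(1+\theta Y)/2)$.

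Encode $X_i$ as $+1$ with probability $X_i/k$, and as $-1$ otherwise. By Hoeffding's inequality, a majority vote has error at most $e^{-n\theta^2/2}\le\alpha$. Each $T_i$ is marginally uniform, so $\mathrm{KL}\le\chi^2$ gives
$$I(X_i;T_i)\le\mathbb E(2X_i/k-1)^2\le\theta^2+1/k.$$
The total information is $O(\delta^{-1}\log(1/\alpha))$.

The ratio $P_{i,j\pm1}/P_{i,j}$ is proportional to $\lambda^{\pm y}$ and has mean one, so it lies in $[\lambda^{-2},\lambda^2]$. Adjacent integers are therefore strong $\delta$-synonyms.

Let $Z\sim\mathrm{Bin}(k,1/2)$. Given $Y=1$, the word $X_i$ stochastically dominates $Z$. Moreover,
$$\frac{\Pr(Z+1=j)}{\Pr(X_i=j\mid Y=1)}\propto\frac{j}{(k-j+1)\lambda^j},\qquad0\le j\le k+1,$$
with value $+\infty$ at $j=k+1$. This ratio is nondecreasing because $\lambda\le1+1/k$. Hence $Z+1$ stochastically dominates $X_i$, and the quantile coupling has $X_i-Z\in\{0,1\}$. The case $Y=-1$ is symmetric.

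Applying these couplings independently at all positions gives an attacked sentence independent of $Y$. Every classifier errs on it with probability $1/2$. ∎

*Proof of Proposition 4.2.* Let $Y$ be a uniform sign, and let the words be conditionally independent signs. The first equals $Y$ with probability $1-\sqrt\beta$. Each other word equals $Y$ with probability $(1+\theta)/2$, where $\theta=\delta/3$. For $i\ge2$ we have $P_{i,a}(c)=\Pr(C_i=c)(1+\theta ay)$. The two words at such a position are strong $\delta$-synonyms, since $2\theta/(1-\theta)\le\delta$.

Choose $n$ so large that the majority of $X_2,\dots,X_n$ has error at most $\beta(1-\log2)$. This one-bit encoder has objective at most $\beta$. Every sentence-level minimizer therefore has error at most $\beta$.

Consider the attack $X'=(X_1,-X_2,\dots,-X_n)$. The law of $(X',-Y)$ has density at most $1/\sqrt\beta$ with respect to that of $(X,Y)$. The prediction on $X'$ thus differs from $-Y$ with probability at most $\sqrt\beta$, which proves the first claim.

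In (1), transmitting only $X_1$ has objective at most $\sqrt\beta+\beta\log2\le2\sqrt\beta$. By Theorem 3.1, every global minimizer has $\mathrm{Adv}_\delta\le2e\sqrt\beta\le6\sqrt\beta$. ∎

*Proof of Proposition 4.3.* Put $\delta=\kappa\beta$. Take words $a,b,d$ with probabilities $1/2-\beta$, $\beta$ and $1/2$. Given $a$, the label is $\mathrm{Bernoulli}(1/2)$. Given $b$, it is $\mathrm{Bernoulli}((1-\delta)/2)$. Given $d$, it equals $2$. Then $b$ is a strong $\delta$-synonym of $a$. Let $\mathcal T=\{0,1\}$, with $\ell(1,1)=\ell(0,2)=1$ and all other losses zero.

The encoder $T=\mathbf 1\{X=d\}$ has objective $\beta\log2$. A global minimizer therefore has risk tending to zero, which forces its code marginal $r$ to tend to the uniform distribution. By (2),
$$q(1\mid a)\sim e^{-1/(2\beta)},\qquad q(1\mid b)\sim e^{\kappa/2}e^{-1/(2\beta)},\qquad q(0\mid d)\sim e^{-1/\beta}.$$
Its risk is $(1/4+o(1))e^{-1/(2\beta)}$. Substituting $b$ for $a$ raises the risk to $(1/4+o(1))e^{\kappa/2}e^{-1/(2\beta)}$. ∎
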